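\documentclass[a4paper]{amsart}
\usepackage{amssymb, booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ortho}{\mathrm{O}}
\newcommand{\kpb}{\mathrm{blockM}}
\newcommand{\Sub}[1]{\mathrm{Sub}_{#1}(V)}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lspan}{span}

\title[Limits of hierarchies for Witsenhausen's problem]{The limits of two optimization hierarchies for Witsenhausen's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A measurable subset of~$S^{n-1}$ without orthogonal pairs has exponentially small density. We determine how much of this decay is seen by two converging hierarchies of semidefinite programming bounds, used without additional cutting planes. For fixed~$r$, level~$r$ of the completely positive hierarchy of Pe\~na--Vera--Zuluaga type is asymptotic to~$3^{-r}/n$. The three-point bound of the block moment hierarchy, which has no sign constraint on triples, equals~$1/n$. For fixed~$k \geq 4$, the Lagrangian dual of the $k$-point bound with respect to its edge constraints has value~$n^{3/2-k+o(1)}$. The $k$-point bound itself, a program over continuous functions, is at most~$0.9^n$ for~$k \geq 4$ and large~$n$. Hence every fixed level~$k \geq 4$ has a duality gap whose ratio is exponential in the dimension.
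\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the optimization hierarchies for distance-avoiding sets from Bekker's thesis~\cite{Bekker} when the level is fixed and the dimension grows. For Witsenhausen's problem, we construct feasible solutions that limit what these hierarchies can certify, and we show that the constructions are asymptotically optimal: in the leading constant for one hierarchy, and in the exponent for the other.

\medskip

Let~$V = S^{n-1}$ with~$n \geq 3$, let~$\omega$ be the uniform probability measure on~$V$, and let~$G_n$ be the graph on~$V$ whose edges are the orthogonal pairs. \textit{Witsenhausen's problem}~\cite{Witsenhausen} is to find the supremum~$\alpha_n$ of~$\omega(I)$ over the measurable independent sets~$I$ of~$G_n$. Witsenhausen showed that~$\alpha_n \leq 1/n$, and Frankl and Wilson~\cite{FW} that~$\alpha_n$ is exponentially small. Two opposite open caps of radius~$\pi/4$ have measure~$(1/\sqrt{2} + o(1))^n$, and the double-cap conjecture~\cite{Kalai} says that they are optimal. A recent preprint by Ibiapina, Gomes, Pio, Belo, and Ferreira~\cite{Ibiapina} presents a proof of the conjecture; we do not use it.

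Optimization bounds for~$\alpha_n$ start from the theta number of Bachoc, Nebe, Oliveira, and Vallentin~\cite{BNOV}, which for~$G_n$ is~$1/n$. DeCorte, Oliveira, and Vallentin~\cite{DOV} gave an exact completely positive formulation. Bekker, Kuryatnikova, Oliveira, and Vera~\cite{BKOV}, see also~\cite[Chapters 5 and 6]{Bekker}, introduced hierarchies that converge to~$\alpha_n$ for each~$n$, and computed bounds for~$n \leq 8$. Their convergence proof is by compactness and gives no estimate for a fixed level.

\subsection*{The completely positive hierarchy}

Call~$F \in L^2(V^{r+2})$ \textit{slice positive} if~$F(\cdot, \cdot, v)$ is a positive-semidefinite kernel for almost all~$v \in V^r$. With~$\Av$ denoting the average over all permutations of the arguments, let
\[
  \Q_r = \{\, Z \in L^2_{\rm sym}(V^2) : \Av(Z \otimes \one^{\otimes r} - F) \geq 0 \text{ for some slice-positive } F\, \}.
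\]
These cones go back to Pe\~na, Vera, and Zuluaga~\cite{PVZ}. The bound~$\vartheta(G_n, \Q_r^*)$ is the supremum of~$\int A\, d\omega^2$ over the continuous positive-semidefinite kernels~$A$ in the dual cone~$\Q_r^*$ that have trace~$1$ and vanish on orthogonal pairs.

\begin{theorem}\label{thm:cp}
If~$n \geq 3$ and~$r \geq 1$, then
\[
  \frac{9^{-r}}{n} \leq \vartheta(G_n, \Q_r^*) \leq \frac{1}{n} \qquad\text{and}\qquad \vartheta(G_n, \Q_1^*) \geq \frac{n+8}{3n(n+2)}.
\]
If~$r$ is fixed, then~$\lim_{n \to \infty} n\, \vartheta(G_n, \Q_r^*) = 3^{-r}$.
\end{theorem}

The lower bounds also hold for the P\'olya-type cones of~\cite{Bekker}, which are obtained by requiring~$F = 0$.

The program solved in~\cite[Chapter 6]{Bekker} is a relaxation of~$\vartheta(G_n, \Q_1^*)$ by polynomials of bounded degree, to which Boolean quadratic inequalities may be added. Table~\ref{tab:values} shows that without these inequalities little is left to gain from raising the degree. In high dimension, this bound improves on~$1/n$ only by a factor of~$3 + o(1)$.

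\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}} \toprule
$n$ & \textsl{Double cap} & \textsl{Theorem~\ref{thm:cp}} & \textsl{Computed in~\cite{Bekker}}\\ \midrule
5 & 0.1161\ldots & 0.123809\ldots & 0.142349\\
6 & 0.0755\ldots & 0.097222\ldots & 0.106727\\
7 & 0.0498\ldots & 0.079365\ldots & 0.084787\\
8 & 0.0331\ldots & 0.066666\ldots & 0.070607\\ \bottomrule
\end{tabular}
\medskip
\caption{The last two columns enclose~$\vartheta(G_n, \Q_1^*)$. The last column gives the values in~\cite[Table~1]{Bekker} for~$d = 18$ without Boolean quadratic inequalities.}
\label{tab:values}
\end{table}

\subsection*{The block moment hierarchy}

The second hierarchy comes from Gvozdenovi\'c, Laurent, and Vallentin~\cite{GLV} and De Laat, Machado, Oliveira, and Vallentin~\cite{LMOV}. Let~$\Sub{k}$ be the space of subsets of~$V$ with at most~$k$ elements. A function~$\phi$ on it is continuous if~$\phi(\{x_1, \ldots, x_k\})$ is continuous on~$V^k$. For~$k \geq 2$, let~$\K_k$ be the set of continuous~$\phi$ with~$\phi(\emptyset) = 1$ such that, for each~$Q \in \Sub{k-2}$, the kernel
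\[
  M_Q\phi(S, T) = \phi(Q \cup S \cup T), \qquad S, T \in \Sub{1},
\]
is positive semidefinite. Let~$\cN_k \subseteq \Sub{k}$ be the compact family of sets that contain an orthogonal pair, and write~$\val \phi = \int \phi(\{x\})\, d\omega(x)$. The \textit{$k$-point bound} of~\cite[Chapter 5]{Bekker} is
\[
  \kpb_k(G_n) = \sup\{\, \val\phi : \phi \in \K_k \text{ and } \phi = 0 \text{ on } \cN_k\, \}.
\]
Its \textit{Lagrangian dual} with respect to the edge constraints is
\[
  \kpb_k^*(G_n) = \inf_{\nu} \sup_{\phi \in \K_k} \Bigl(\val\phi + \int \phi\, d\nu\Bigr),
\]
where~$\nu$ ranges over the signed Radon measures on~$\cN_k$.

A feasible solution of the conic dual contains such a multiplier~$\nu$, so it cannot certify a bound below~$\kpb^*_k(G_n)$. This number also governs the relaxation mentioned in~\cite[Chapter 6, \S2]{Bekker}, in which edge constraints hold only up to a tolerance; see Lemma~\ref{lem:tolerance}.

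\begin{theorem}\label{thm:dual}
Let~$n \geq 3$.
\begin{enumerate}
\item[(i)] If~$k \geq 2$, then~$n^{1-k} \leq \kpb_k^*(G_n) \leq 1/n$.
\item[(ii)] $\kpb_3(G_n) = \kpb_3^*(G_n) = 1/n$.
\item[(iii)] If~$k \geq 4$ is fixed, then there is a~$c_k > 0$ such that, as~$n \to \infty$,
\[
  c_k n^{3/2-k} \leq \kpb_k^*(G_n) \leq n^{3/2-k+o(1)}.
\]
\end{enumerate}
\end{theorem}

So a certificate for any bound~$\alpha_n \leq c^n$ with~$c < 1$ needs level~$r = \Omega(n)$ in the first hierarchy and level~$k = \Omega(n/\log n)$ in the dual of the second. The primal programs of the second hierarchy behave very differently.

\begin{theorem}\label{thm:gap}
There is an~$n_0$ such that~$\kpb_k(G_n) \leq 0.9^n$ for all~$n \geq n_0$ and~$k \geq 4$. In particular, for fixed~$k \geq 4$, the ratio~$\kpb_k^*(G_n)/\kpb_k(G_n)$ grows exponentially in~$n$.
\end{theorem}

This contrasts with compact packing graphs, for which De Laat and Vallentin~\cite{LV} proved that the moment hierarchy has no duality gap.

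Our feasible solutions are products over pairs of points. Feige and Krauthgamer~\cite{FK} used solutions of this kind for the Lov\'asz--Schrijver hierarchy on random graphs, and they also occur in the theory of point processes~\cite{KLS}. To reach the exponent in Theorem~\ref{thm:dual}(iii), we let the factor for a pair depend on the number of points. The upper bounds for~$k \geq 4$ rest on the differentiability of positive-definite functions on spheres, studied by Ziegel~\cite{Ziegel}. For the finite graph of orthogonal $\pm 1$-vectors, De Klerk and Pasechnik~\cite{KP} computed Schrijver's three-point bound up to dimension~$32$. That program has further constraints, and our theorems do not cover it.

\section{Notation and preliminaries}

For kernels~$A$ and~$B$, write~$A \preceq B$ if~$B - A$ is positive semidefinite. The kernel~$(x^\tr y)^j$ is the Gram kernel of the tensors~$x^{\otimes j}$. Projecting these onto a unit tensor gives, for~$q_1, \ldots, q_j \in V$,
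\begin{equation}\label{eqn:domination}
  1 \preceq n(x^\tr y)^2 \qquad\text{and}\qquad \prod_{i=1}^j (x^\tr q_i)^2 (y^\tr q_i)^2 \preceq (x^\tr y)^{2j}.
\end{equation}

Let~$P_j^n$ be the Gegenbauer polynomial of degree~$j$ for~$S^{n-1}$ with~$P_j^n(1) = 1$, and let~$h_j$ be the dimension of the space of spherical harmonics of degree~$j$. The projection onto this space has kernel~$h_jP_j^n(x^\tr y)$, and~$h_j \sim n^j/j!$ for fixed~$j$. By Schoenberg's theorem~\cite{Schoenberg}, each continuous, $\ortho(n)$-invariant, positive-semidefinite kernel equals~$\sum_j a_j P_j^n(x^\tr y)$ for a summable sequence~$a \geq 0$. The polynomials of odd degree vanish at~$0$, and
\begin{equation}\label{eqn:value-at-zero}
  P_{2i}^n(0) = (-1)^i \prod_{l=1}^i \frac{2l-1}{2l+n-3}.
\end{equation}

If~$g$ is a homogeneous polynomial of degree~$j$, then
\begin{equation}\label{eqn:hyper}
  \int g^4\, d\omega \leq 9^j \Bigl(\int g^2\, d\omega\Bigr)^2.
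\end{equation}
For a standard Gaussian vector~$X$ in place of a uniform point this is hypercontractivity~\cite[Theorem 5.10]{Janson}. It passes to the sphere because~$\E\|X\|^{4j} \geq (\E\|X\|^{2j})^2$.

For a fixed number of independent uniform points~$x_i \in V$, the variables~$\sqrt{n}\, x_i^\tr x_j$ with~$i < j$ converge, together with all moments, to independent standard Gaussians. Moreover,~$|x_1^\tr x_2| > a$ has probability at most~$2e^{-na^2/2}$.

Let~$\phi \in \K_k$ and~$|Q| \leq k-2$. The principal submatrices of order~$2$ of~$M_Q\phi$ give
\begin{equation}\label{eqn:minors}
  0 \leq \phi(Q \cup \{x\}) \leq \phi(Q), \qquad \phi(Q \cup \{x,y\})^2 \leq \phi(Q \cup \{x\})\, \phi(Q \cup \{y\}).
\end{equation}
Consequently,
\begin{equation}\label{eqn:monotone}
  |\phi(S)| \leq \phi(Q) \leq 1 \qquad\text{if } Q \subseteq S \in \Sub{k} \text{ and } |Q| \leq k-2.
\end{equation}
Write~$\Phi_s = \int \phi(\{x_1, \ldots, x_s\})\, d\omega^s$. As in~\cite[Chapter 5]{Bekker}, integrating the kernels~$M_Q\phi$ gives~$\Phi_{s+1}^2 \leq \Phi_s\Phi_{s+2}$ for~$s \leq k-2$. So, if~$p = \val\phi > 0$, then
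\begin{equation}\label{eqn:log-convex}
  \Phi_{s+1} \geq p\, \Phi_s \qquad\text{for } 0 \leq s < k.
\end{equation}

Averaging over~$\ortho(n)$ preserves feasibility and the objective value in~$\vartheta(G_n, \Q_r^*)$, in~$\kpb_k(G_n)$, and in the programs of the next lemma. We may therefore restrict ourselves to invariant solutions.

\begin{lemma}\label{lem:tolerance}
If~$b_\epsilon = \sup\{\, \val\phi : \phi \in \K_k \text{ and } |\phi| \leq \epsilon \text{ on } \cN_k\, \}$, then $\kpb_k^*(G_n) = \lim_{\epsilon \downarrow 0} b_\epsilon$.
\end{lemma}

\begin{proof}
For every~$\nu$, the supremum in the definition of~$\kpb_k^*(G_n)$ is at least~$b_\epsilon - \epsilon\|\nu\|$. This proves one inequality.

For the other, note that the convex set~$\{\, (\phi|_{\cN_k}, y) : \phi \in \K_k,\ y \leq \val\phi\, \}$ in~$C(\cN_k) \times \R$ misses the open convex set~$\{\, (f, y) : \|f\|_\infty < \epsilon,\ y > b_\epsilon\, \}$. Separate them by a nonzero functional~$(\nu, c)$. Then~$c \geq 0$ and
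\[
  c \val\phi + \int \phi\, d\nu \leq c\, b_\epsilon - \epsilon\|\nu\| \qquad\text{for all } \phi \in \K_k.
\]
The indicator function of~$\{\emptyset\}$ lies in~$\K_k$, which rules out~$c = 0$. Divide by~$c$ to get~$\kpb_k^*(G_n) \leq b_\epsilon$.
\end{proof}

\section{The completely positive hierarchy in high dimension}

The lower bounds in Theorem~\ref{thm:cp} come from the tensor
\[
  W(x_1, \ldots, x_{r+2}) = \prod_{i<j} (x_i^\tr x_j)^2.
\]
For the limit, we show that every solution with value of order~$1/n$ resembles~$W$ on inner products of order~$n^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
\textsl{Lower bounds.} For~$v \in V^r$, let~$u_v(x) = \prod_i (x^\tr v_i)^2$ and~$w(v) = \prod_{i<j}(v_i^\tr v_j)^2$. Then
\[
  W(x, y, v) = w(v)\, u_v(x)\, u_v(y)\, (x^\tr y)^2,
\]
so each slice of~$W$ is a finite sum of kernels~$f \otimes f$. The kernel~$A(x,y) = \int W(x,y,v)\, d\omega^r(v)$ is thus continuous and positive semidefinite, and it vanishes on orthogonal pairs. If~$Z \in \Q_r$ with witness~$F$, then, since~$W$ is symmetric and nonnegative,
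\[
  \langle A, Z\rangle = \langle W, \Av(Z \otimes \one^{\otimes r} - F)\rangle + \langle W, F\rangle \geq 0.
\]
Hence~$A$ divided by its trace is feasible.

By~\eqref{eqn:domination} and~\eqref{eqn:hyper},
\[
  \int u_v(x)u_v(y)(x^\tr y)^2\, d\omega^2(x,y) \geq \frac{1}{n}\Bigl(\int u_v\, d\omega\Bigr)^2 \geq \frac{9^{-r}}{n}\int u_v^2\, d\omega.
\]
Multiply by~$w(v)$ and integrate to see that the objective value is at least~$9^{-r}/n$. For~$r = 1$ the normalized kernel is~$(t^2 + 2t^4)/3$ with~$t = x^\tr y$, whose integral is~$(n+8)/(3n(n+2))$. For fixed~$r$, the Gaussian limit shows that the integral of~$A$ is asymptotic to~$n^{-\binom{r+2}{2}}$ and its trace to~$3^r n^{1 - \binom{r+2}{2}}$. So the value is asymptotic to~$3^{-r}/n$.

\medskip
\textsl{Upper bounds.} Let~$A = \sum_j a_jP_j^n$ be any invariant feasible solution. Its value is~$a_0$, and~$\sum_j a_j = 1$. The edge constraint and~\eqref{eqn:value-at-zero} give~$a_0 \leq (1-a_0)/(n-1)$, that is~$a_0 \leq 1/n$, and also
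\begin{equation}\label{eqn:a2}
  a_0 = a_2/(n-1) + O(n^{-2}).
\end{equation}
Take such solutions along a sequence of dimensions for which~$na_0$ converges to a number~$L > 0$. The goal is to show~$L \leq 3^{-r}$.

First extend~$A$ to~$r+2$ points. Consider the cone of symmetric continuous functions on~$V^{r+2}$ that are at least~$\Av F$ for some continuous slice-positive~$F$. The constant~$1$ is an interior point of it. Since~$A \in \Q_r^*$, the functional~$\Av(Z \otimes \one^{\otimes r}) \mapsto \langle A, Z\rangle/a_0$, for continuous symmetric~$Z$, is well-defined and nonnegative on the cone. By M.~Riesz's extension theorem there is a symmetric probability measure~$\rho$ on~$V^{r+2}$ whose two-point marginals have density~$A/a_0$, and such that~$\E_\rho F \geq 0$ for all continuous slice-positive~$F$. Average~$\rho$ over independent sign changes of the points. This preserves the last property and deletes the terms of odd degree from~$A$.

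Let~$F$ be continuous, and suppose that its slices are symmetric polynomial kernels of degree at most~$D$ in each argument, with operator norm at most~$M$. If~$\Pi$ is the kernel of the projection onto polynomials of degree at most~$D$, then~$M\Pi \pm F$ is slice positive. Since~$\E_\rho \Pi \leq 1/a_0$,
\begin{equation}\label{eqn:trace-inequality}
  |\E_\rho F| \leq M/a_0.
\end{equation}

Next, identify the limit under~$\rho$ of~$\tau = (\sqrt{n}\, x_i^\tr x_j)_{i<j}$. The polynomials~$H_j^n(s) = \sqrt{h_j}\, P_j^n(s/\sqrt{n})$ converge coefficientwise to the orthonormal Hermite polynomials~$H_j$. The expectation of~$H_j^n(\tau_{12})$ is~$0$ for odd~$j$ and~$a_j/(a_0\sqrt{h_j})$ for even~$j$. It tends to~$0$ for~$j \geq 3$ and, by~\eqref{eqn:a2}, to~$\sqrt{2}$ for~$j = 2$. So, along a subsequence,~$\tau$ converges in distribution and with all moments to a law~$\mu$. Each marginal of~$\mu$ has density~$1 + \sqrt{2}H_2(s) = s^2$ with respect to the Gaussian measure.

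Name the points~$(x, y, v)$ and split~$\tau = (\tau_{12}, \tau_x, \tau_y, \tau_v)$, where~$\tau_x$ and~$\tau_y$ hold the scaled inner products of~$x$ and~$y$ with~$v$, and~$\tau_v$ those within~$v$. For polynomials~$f$ and~$g$ and a bounded continuous~$\chi$, take
\[
  F = \chi(\tau_v)\bigl(f(\tau_x)g(\tau_y) + g(\tau_x)f(\tau_y)\bigr)\, h_jP_j^n(x^\tr y).
\]
For a spherical harmonic~$Y$ of degree~$j$, H\"older's inequality and~\eqref{eqn:hyper} give $\|fY\|_2 \leq \|f\|_4\|Y\|_4 = O(\|Y\|_2)$, uniformly in~$n$ and~$v$, and likewise for~$g$. So the slices of~$F$ have bounded operator norm. Divide~\eqref{eqn:trace-inequality} by~$\sqrt{h_j}$ and use the symmetry of~$\rho$ to obtain
\[
  \E_\mu\, \chi(\tau_v)f(\tau_x)g(\tau_y)H_j(\tau_{12}) = 0 \qquad\text{for } j \geq 3.
\]
By dominated convergence,~$\chi$ may be a polynomial too. By symmetry, every Hermite coefficient of~$\mu$ with an index at least~$3$ then vanishes. As~$\mu$ has all exponential moments, its density with respect to the Gaussian measure is a polynomial of degree at most~$2$ in each variable. This polynomial is nonnegative and its marginals vanish at~$0$, so it vanishes to second order on every coordinate hyperplane. Therefore it is~$\prod_{i<j}\tau_{ij}^2$.

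Finally, let~$0 \leq \chi \leq 1$ be continuous with compact support, let~$g(\tau_x) = \prod_i n(x^\tr v_i)^2$, and let~$x'$ and~$y'$ be the projections of~$x$ and~$y$ onto the orthogonal complement~$v^\perp$ of the~$v_i$. Take
\[
  F = \chi(\tau_v)\, g(\tau_x)\, g(\tau_y) \cdot n\Bigl(({x'}^\tr y')^2 - \frac{\|x'\|^2\|y'\|^2}{n-r}\Bigr).
\]
On the support of~$\chi$, the Gram matrix of~$v$ tends uniformly to the identity. There, the factor after the dot differs from~$\tau_{12}^2 - 1$ by at most~$n^{-1/2}$ times a fixed polynomial in~$\tau$. Under~$\mu$ the coordinates are independent with second moment~$3$, so~$\E_\rho F \to 2 \cdot 9^r\, \E_\mu\chi$.

A slice of~$F$ is the Gram kernel of a map into the traceless symmetric matrices on~$v^\perp$. This map is equivariant under the orthogonal group of~$v^\perp$, and its target is an irreducible representation of dimension~$(1+o(1))n^2/2$. By Schur's lemma, the operator norm of the slice is its trace divided by this dimension. The trace is at most~$(3^r + o(1))n$. Now~\eqref{eqn:trace-inequality} gives~$2 \cdot 9^r\, \E_\mu\chi \leq 2 \cdot 3^r/L$. Let~$\chi$ increase to~$1$ to conclude.
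\end{proof}

\section{Feasible solutions for the block moment hierarchy}\label{sec:constructions}

A product over pairs does not define a continuous function of sets, because it jumps when two points merge. The next lemma shows that the dual bound tolerates an upward jump.

\begin{lemma}\label{lem:criterion}
Let~$f_s : V^s \to \R$, for~$0 \leq s \leq k$, be continuous symmetric functions that vanish whenever two arguments are orthogonal, with~$f_0 = 1$ and~$f_1 = p$ constant. Suppose that for all~$s \leq k-2$ and~$q \in V^s$,
\begin{enumerate}
\item[(a)] $f_{s+2}(q, x, x) \leq f_{s+1}(q, x)$ for all~$x \in V$, and
\item[(b)] the following kernel on~$\{\emptyset\} \cup V$ is positive semidefinite:
\[
  \begin{pmatrix} f_s(q) & f_{s+1}(q,y)\\ f_{s+1}(q,x) & f_{s+2}(q,x,y) \end{pmatrix}.
\]
\end{enumerate}
Then~$\kpb_k^*(G_n) \geq p$.
\end{lemma}

\begin{proof}
Let~$\psi(S)$ be the value of~$f_{|S|}$ at the elements of~$S$. In~$M_Q\psi$, the rows and columns indexed by points of~$Q$ repeat those indexed by~$\emptyset$. On the other indices,~$M_Q\psi$ is the kernel in~(b) plus a diagonal kernel, which is nonnegative by~(a). So every finite principal submatrix of~$M_Q\psi$ is positive semidefinite.

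For~$0 < \delta < 1/2$, take a Borel map~$\pi : V \to V$ with finite range that moves no point by more than~$\delta$. Set
\[
  \phi(S) = \int_{\ortho(n)} \psi(\pi(RS))\, dR,
\]
with the Haar probability measure. On~$V^k$, this is a finite linear combination of functions~$\int \prod_i \one_{E_i}(Rx_i)\, dR$ with Borel sets~$E_i$, which are continuous~\cite[Lemma 3.2]{BKOV}. Hence~$\phi \in \K_k$ and~$\val\phi = p$.

If~$S \in \cN_k$, then~$\pi(RS)$ contains two points whose inner product is at most~$2\delta$ in absolute value. By compactness and continuity of the~$f_s$, the supremum of~$|\phi|$ on~$\cN_k$ tends to~$0$ with~$\delta$. Apply Lemma~\ref{lem:tolerance}.
\end{proof}

In the rest of this section, write~$T_{xy} = (x^\tr y)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:dual}\textup{(i)} and~\textup{(ii)}]
Let~$p = n^{1-k}$ and~$f_s = p^s\prod_{i<j} nT_{x_ix_j}$. With~$g(x) = p\prod_i nT_{xq_i}$,
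\[
  f_{s+1}(q,x) = f_s(q)g(x) \qquad\text{and}\qquad f_{s+2}(q,x,y) = f_s(q)g(x)g(y)\, nT_{xy}.
\]
Condition~(a) holds because~$ng(x) \leq pn^{s+1} \leq 1$, and~(b) follows from~\eqref{eqn:domination}. This proves the lower bound in~(i).

If~$\phi \in \K_k$ is invariant, has value~$p$, and is at most~$\epsilon$ on~$\cN_k$, then restricting~$M_\emptyset\phi$ to~$\emptyset$ and an orthonormal basis gives~$(np)^2 \leq np + n^2\epsilon$. This proves the upper bound.

For~(ii), let~$\phi(\emptyset) = 1$ and
\[
  \phi(\{x,y,z\}) = (x^\tr y)(y^\tr z)(z^\tr x)/n
\]
for points that need not be distinct. This depends only on the set, as it equals~$T_{xy}/n$ on~$\{x,y\}$, and it is continuous and vanishes on~$\cN_3$. The kernel~$nM_\emptyset\phi$ is the Gram kernel of~$\emptyset \mapsto I$ and~$x \mapsto xx^\tr$. The kernel~$nM_{\{z\}}\phi$ is that of~$\emptyset \mapsto z$ and~$x \mapsto (x^\tr z)x$. So~$1/n \leq \kpb_3(G_n) \leq \kpb_3^*(G_n) \leq 1/n$.
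\end{proof}

In the first construction above, condition~(a) is tight only for~$s = k-2$, when~$x$ has large inner products with the points of~$q$. We gain a factor~$\sqrt{n}$ by enlarging~$f_{k-1}$ on such configurations. To keep~(b), we enlarge the functions of fewer points as well.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dual}\textup{(iii)}]
Let
\[
  K = n^{1/(2k-4)}, \qquad h(T) = n(T + T^2 + \cdots + T^k), \qquad b(T) = 1 + KT,
\]
and let~$\gamma_s = 4^{\binom{s}{3}}$, so that~$\gamma_s\gamma_{s+2} = 4^s\gamma_{s+1}^2$. Define
\[
  f_s(x_1, \ldots, x_s) = \gamma_s\, p^s \prod_{i<j} h(T_{x_ix_j})\, b(T_{x_ix_j})^{k-s}.
\]
Fix~$s \leq k-2$ and~$q \in V^s$, and put~$m = k-s$. Let~$H_0$ and~$B_0$ be the products of~$h$ and~$b$ over the pairs in~$q$, and let~$H(x) = \prod_i h(T_{xq_i})$ and~$B(x) = \prod_i b(T_{xq_i})$.

The kernel in~(b) is obtained from
\[
  \begin{pmatrix} \gamma_s & \gamma_{s+1}B(y)\\ \gamma_{s+1}B(x) & \gamma_{s+2}\, h(T_{xy})\, b(T_{xy})^{m-2} \end{pmatrix}
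\]
by multiplying row and column~$\emptyset$ by~$B_0$, row and column~$x$ by~$pH(x)B(x)^{m-2}$, and the whole kernel by~$p^sH_0B_0^{m-2}$. Since~$h(T_{xy}) \preceq h(T_{xy})b(T_{xy})^{m-2}$, by taking the Schur complement it suffices to show
\begin{equation}\label{eqn:B-dominated}
  B(x)B(y) \preceq 4^s h(T_{xy}).
\end{equation}
Expand~$B$ as the sum of the~$2^s$ functions~$B_I(x) = K^{|I|}\prod_{i \in I}T_{xq_i}$, with~$I \subseteq \{1, \ldots, s\}$. As~$K^{2|I|} \leq n$, it follows from~\eqref{eqn:domination} that~$B_I(x)B_I(y) \preceq h(T_{xy})$ for all~$I$, including~$I = \emptyset$. The Cauchy--Schwarz inequality gives~\eqref{eqn:B-dominated}.

For~(a), write~$f_{s+2}(q,x,x) = R\, f_{s+1}(q,x)$, where
\[
  R = \frac{\gamma_{s+2}}{\gamma_{s+1}}\, p\, B_0^{-1} H(x)\, B(x)^{m-3}\, h(1)\, b(1)^{m-2}.
\]
On~$[0,1]$ we have~$h \leq kn$, $1 \leq b \leq 2K$, and~$h/b \leq kn/K$. Below,~$C$ depends only on~$k$. If~$m = 2$, then
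\[
  R \leq Cp\, n^{k-1}K^{-(k-2)} = Cp\, n^{k-3/2}.
\]
If~$m \geq 3$, then, using~$K^s \leq \sqrt{n}$ and~$K^{m-2} \leq \sqrt{n}$,
\[
  R \leq Cp\, n^{s+1}K^{s(m-3) + m-2} \leq Cp\, n^{k-m/2} \leq Cp\, n^{k-3/2}.
\]
So Lemma~\ref{lem:criterion} applies with~$p = n^{3/2-k}/C$.
\end{proof}

\section{Smoothness and the exponent of the dual bound}

Let~$\phi \in \K_k$ be invariant and let~$2 \leq s \leq k \leq n$. On linearly independent $s$-tuples,~$\phi$ is a continuous function~$\phi_s(t)$ of the inner products~$t = (t_e)$, where~$e$ runs over the~$\binom{s}{2}$ pairs. Let~$\lambda(t) > 0$ be the least eigenvalue of the Gram matrix. Each positive-semidefiniteness constraint makes~$\phi_s$ smooth in one of its variables, and together they make it smooth in all of them.

\begin{lemma}\label{lem:gegenbauer}
If~$N \geq 3$ and~$0 \leq l \leq (N-2)/2$, then $|(P_i^N)^{(l)}(\sigma)| \leq C_N(1-\sigma^2)^{-l}$ for all~$i \geq 0$ and~$|\sigma| < 1$.
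\end{lemma}

\begin{proof}
For~$i \leq l$ the derivative is constant. For~$i > l$ it is~$P_{i-l}^{N+2l}$ times a factor~$O(i^{2l})$. By~\cite[(7.33.6)]{Szego},~$|P_{i-l}^{N+2l}(\cos\theta)| = O(\min\{1, (i\sin\theta)^{-w}\})$ with~$w = (N-2)/2 + l$. Since~$w \geq 2l$, this is~$O((i\sin\theta)^{-2l})$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If~$m \geq 1$, $n \geq 2m + k$, and~$\phi \in \K_k$ is invariant, then~$\phi_s$ has continuous partial derivatives of every order~$l \leq m - \binom{s}{2} - 1$. They are bounded by~$C\lambda(t)^{-l}$, where~$C$ depends only on~$m$ and~$k$.
\end{lemma}

\begin{proof}
First vary a single inner product~$t_e = x^\tr y$. Let~$Q$ consist of the other~$s-2$ points, and write~$x = a + \alpha x'$ and~$y = b + \beta y'$, with~$a, b \in \lspan Q$, unit vectors~$x', y' \in Q^\perp$, and~$\alpha, \beta > 0$. Then
\[
  \phi(Q \cup \{x, y\}) = F_{ab}(\sigma), \qquad\text{where } \sigma = {x'}^\tr y' = (t_e - a^\tr b)/(\alpha\beta).
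\]
Restrict~$x'$ and~$y'$ to a subspace of~$Q^\perp$ of dimension~$N = 2m+2$. The two functions~$F_{aa} + F_{bb} \pm 2F_{ab}$ define positive-semidefinite kernels on its unit sphere, bounded by~$4$. By Schoenberg's theorem,~$F_{ab} = \sum_i c_iP_i^N$ with~$\sum_i|c_i| \leq 2$.

The Gram matrix of~$\alpha x'$ and~$\beta y'$ is a Schur complement of the full Gram matrix, so its least eigenvalue is at least~$\lambda(t)$. Testing it on~$(\beta, \pm\alpha)$ gives~$\alpha\beta(1 - |\sigma|) \geq \lambda(t)$. Lemma~\ref{lem:gegenbauer} now shows that~$|\partial_e^l\phi_s| \leq C\lambda(t)^{-l}$ for~$l \leq m$.

On the cube with center~$t$ and side~$\lambda(t)/s$, the least eigenvalue is at least~$\lambda(t)/2$. Rescale this cube to unit size and multiply~$\phi_s$ by a fixed smooth cutoff equal to~$1$ near the center. The result has bounded derivatives up to order~$m$ in each separate variable. Integrating by parts in the variable with the largest frequency shows that its Fourier transform is~$O((1 + \|\xi\|)^{-m})$. The lemma follows by Fourier inversion.
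\end{proof}

We will also use the following consequence of Taylor's theorem, applied to one variable at a time. Let~$g$ be a function of class~$C^{jd}$ on a box in~$\R^d$ that contains~$0$. If~$\partial_e^i g = 0$ on~$\{u_e = 0\}$ for every coordinate~$e$ and all~$i < j$, then
\begin{equation}\label{eqn:taylor}
  |g(u)| \leq \|\partial_1^j \cdots \partial_d^j g\|_\infty \prod_{e=1}^d |u_e|^j.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dual}\textup{(iii)}]
Let~$p = \kpb_k^*(G_n)$ and~$d = 2k-3$. Fix~$\eta > 0$ and an integer~$l$ with~$\eta(l - 2d) > k^2$. All constants depend only on~$k$, $\eta$, and~$l$, and~$n$ is large.

By Lemma~\ref{lem:tolerance}, there is a sequence of invariant elements of~$\K_k$ whose values tend to~$p$ and which tend to~$0$ uniformly on~$\cN_k$. On the cube~$U_s$ where all~$|t_e| \leq 1/(2k)$ we have~$\lambda \geq 1/2$. So, by Lemma~\ref{lem:smooth}, the corresponding functions of~$t$ have derivatives up to order~$l+1$ bounded by a constant. Pass to a subsequence along which they converge in~$C^l(U_s)$ for each~$s$, and along which the numbers~$\Phi_s$ converge. Call the limits~$\phi_s$ and~$\Phi_s$. They still satisfy~\eqref{eqn:monotone} and~\eqref{eqn:log-convex}.

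Since~$\phi_2 \geq 0$ and~$\phi_2(0) = 0$, we have~$\phi_2(t) = O(t^2)$. Since~$k \geq 4$, inequality~\eqref{eqn:monotone} gives~$|\phi_k(t)| \leq \phi_2(t_e)$ for each pair~$e$. So~$\phi_k$ and~$\partial_e\phi_k$ vanish on~$\{t_e = 0\}$.

Write~$t = (t', u)$, where~$t'$ holds the inner products among the first~$k-2$ points and~$u \in \R^d$ holds the rest. The function~$g = \phi_k(t', \cdot)$ is bounded by~$\phi_{k-2}(t')$. On a fixed cube, derivatives of order~$2d$ are at most
\[
  C(\delta^{-2d}\|g\|_\infty + \delta^{l-2d}\|g\|_{C^l}) \qquad\text{for all } 0 < \delta \leq 1;
\]
to see this, compare~$g$ with its Taylor polynomial on a subcube of side proportional to~$\delta$. With~$\delta = n^{-\eta}$, inequality~\eqref{eqn:taylor} gives, on~$U_k$,
\[
  |\phi_k(t', u)| \leq C\bigl(n^{2d\eta}\phi_{k-2}(t') + n^{-\eta(l-2d)}\bigr)\prod_{e=1}^d u_e^2.
\]

Integrate over~$k$ independent uniform points. Given the first~$k-2$ of them, each~$u_e$ is distributed as a coordinate of a uniform point. By H\"older's inequality, the conditional expectation of~$\prod_e u_e^2$ is~$O(n^{-d})$. The event~$t \notin U_k$ has exponentially small probability. Hence
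\[
  p^2\Phi_{k-2} \leq \Phi_k \leq Cn^{2d\eta - d}\, \Phi_{k-2} + o(n^{-k^2}).
\]
By~\eqref{eqn:log-convex} and part~(i), the left-hand side is at least~$p^k \geq n^{-k^2}$, so it absorbs the error term. Thus~$p = O(n^{d\eta - d/2})$. As~$d/2 = k - 3/2$ and~$\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{The duality gap}

The solutions in Section~\ref{sec:constructions} vanish only to second order at orthogonality. We now show that, with four points, continuity and exact edge constraints force vanishing to an order linear in~$n$.

Let~$n$ be large and let~$\phi \in \K_4$ be invariant and zero on~$\cN_4$. By Lemma~\ref{lem:smooth}, the functions~$\phi_2$, $\phi_3$, and~$\phi_4$ have continuous derivatives up to order~$\ell = \lfloor n/2\rfloor - 9$. Say that~$\phi_s$ \textit{has order~$j$} if~$\partial_e^i\phi_s(t) = 0$ for all pairs~$e$, all~$i < j$, and all~$t$ in its domain with~$t_e = 0$.

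\begin{lemma}\label{lem:bootstrap}
If~$s \in \{2, 3\}$, $1 \leq j \leq \ell/2$, and~$\phi_{s+1}$ has order~$j$, then~$\phi_s$ has order~$j+1$.
\end{lemma}

\begin{proof}
In this proof constants may depend on~$n$. First, if two coordinates of~$t$ are equal to~$v$, then
\begin{equation}\label{eqn:two-zeros}
  |\phi_{s+1}(t)| \leq C\bigl(|v|/\lambda(t)\bigr)^{2j}.
\end{equation}
For~$|v| > \lambda(t)/4$ this follows from~$|\phi| \leq 1$. Otherwise, moving the two coordinates between~$0$ and~$v$ keeps the least eigenvalue at least~$\lambda(t)/2$, so it follows from~\eqref{eqn:taylor} and Lemma~\ref{lem:smooth}.

Take a linearly independent set~$Q \cup \{z_0\}$ of size~$s$ and a point~$x \in Q$ orthogonal to~$z_0$. Let~$f(v)$ be the value of~$\phi_s$ on this configuration after the entry~$x^\tr z_0$ is replaced by~$v$. It suffices to show~$f(v) = o(|v|^j)$ as~$v \to 0$.

Take a unit vector~$w \in Q^\perp$, and for small~$\theta > 0$ let~$y = x\cos\theta + w\sin\theta$. Consider
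\[
  Z_v = \{\, z \in V : z^\tr x = v,\ z^\tr y = 0, \text{ and } z^\tr q = z_0^\tr q \text{ for } q \in Q \setminus \{x\}\, \}.
\]
The linear conditions determine the projection~$c_v$ of~$z$ onto~$E = \lspan(Q \cup \{w\})$. As~$v \to 0$, the vector~$c_v$ tends to the projection~$c_0$ of~$z_0$ onto~$\lspan Q$, which has norm less than~$1$ and does not depend on~$\theta$. So, for~$|v|$ small in terms of~$\theta$, the set~$Z_v$ consists of the points~$c_v + \rho_vz'$ with~$z'$ a unit vector in~$E^\perp$, where~$\rho_v \geq \rho_0/2 > 0$.

Choose vectors~$\xi_z$ in a Hilbert space with~$\langle \xi_z, \xi_{\tilde z}\rangle = \phi(Q \cup \{z, \tilde z\})$, and let~$g_v$ be the average of~$\xi_z$ over~$Z_v$. For~$z \in Z_v$ we have~$\langle \xi_x, \xi_z\rangle = f(v)$ because~$x \in Q$, and~$\langle \xi_y, \xi_z\rangle = 0$ because~$y^\tr z = 0$. Therefore
\begin{equation}\label{eqn:key}
  f(v)^2 \leq \|\xi_x - \xi_y\|^2\, \|g_v\|^2 = \bigl(\phi(Q) - \phi(Q \cup \{y\})\bigr)\, \E\, \phi(Q \cup \{z, \tilde z\}),
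\end{equation}
where~$z$ and~$\tilde z$ are independent and uniform on~$Z_v$.

Let~$\sigma = {z'}^\tr\tilde z'$. The Gram matrix of~$Q \cup \{z, \tilde z\}$ has least eigenvalue at least~$c(1 - |\sigma|)$, with~$c > 0$ independent of~$\theta$ and~$v$. Indeed, suppose that~$u + az + b\tilde z$ has norm~$1$, where~$u \in \lspan Q$. Projecting onto~$E^\perp$ gives~$\rho_v^2(1 - |\sigma|)(a^2 + b^2) \leq 1$, and then~$\|u\| \leq 1 + |a| + |b|$ bounds the coefficients of~$u$ in the basis~$Q$.

The density of~$\sigma$ is proportional to~$(1 - \sigma^2)^{(n-s-3)/2}$, so~$(1 - |\sigma|)^{-2j}$ has finite expectation, as~$2j \leq n/2 - 9$. Since~$x^\tr z = x^\tr\tilde z = v$, inequalities~\eqref{eqn:two-zeros} and~\eqref{eqn:key} give
\[
  \limsup_{v \to 0} \frac{f(v)^2}{v^{2j}} \leq C\bigl(\phi(Q) - \phi(Q \cup \{y\})\bigr),
\]
with~$C$ independent of~$\theta$. Let~$\theta \to 0$. Then~$Q \cup \{y\}$ tends to~$Q$, and the right-hand side tends to~$0$ by continuity of~$\phi$.
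\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
A feasible solution for~$k > 4$ restricts to one for~$k = 4$, so take~$\phi$ as above, with value~$p > 0$.

By the edge constraints,~$\phi_3$ has order~$1$. Suppose it has order~$j \leq \ell/2$. Apply the second inequality in~\eqref{eqn:minors} with~$Q$ the pair~$e$ to get~$\phi_4(t) = O(|t_e|^j)$ as~$t_e \to 0$. So~$\phi_4$ has order~$j$, and by Lemma~\ref{lem:bootstrap} the function~$\phi_3$ has order~$j+1$. By induction,~$\phi_3$ has order~$\lfloor \ell/2\rfloor$. One more application of the lemma shows that all derivatives of~$\phi_2$ up to order~$2D$ vanish at~$0$, where~$D = \lfloor \ell/4\rfloor$.

Write~$\phi_2 = \sum_i a_iP_i^n$. Then~$a \geq 0$, $\sum_i a_i = p$, and~$a_0 = \Phi_2 \geq p^2$. The polynomial~$P_i^n$ is an eigenfunction of~$\Delta = -(1-t^2)\partial_t^2 + (n-1)t\, \partial_t$ with eigenvalue~$\mu_i = i(i+n-2)$. Let
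\[
  q(\mu) = \prod_{l=1}^D (1 - \mu/\mu_{2l}).
\]
By Lemma~\ref{lem:gegenbauer}, the operator~$q(\Delta)$ can be applied term by term. Evaluating at~$0$ gives~$\sum_i a_iq(\mu_i)P_i^n(0) = 0$, whence
\[
  p \leq \frac{a_0}{p} \leq \sup_{i > D} |q(\mu_{2i})P_{2i}^n(0)|.
\]

Let~$N = \lfloor n/2\rfloor - 1$ and~$i > D$. Then
\[
  |q(\mu_{2i})| = \prod_{l=1}^D \frac{i-l}{l}\Bigl(1 + \frac{i}{l + n/2 - 1}\Bigr) \leq \Bigl(1 + \frac{i}{N}\Bigr)^D\, \prod_{l=1}^D\Bigl(1 + \frac{i}{l}\Bigr),
\]
and by~\eqref{eqn:value-at-zero},
\[
  |P_{2i}^n(0)| \leq \prod_{l=1}^i \frac{l}{l+N} = \prod_{l=1}^N \Bigl(1 + \frac{i}{l}\Bigr)^{-1}.
\]
The first~$D$ and the last~$D$ factors of this product absorb the bound on~$|q(\mu_{2i})|$. Since~$D = n/8 + O(1)$, Stirling's formula gives
\[
  p \leq \prod_{l=D+1}^{N-D}\frac{l}{l+D} = \binom{2D}{D}\binom{N}{D}^{-1} = \bigl((3/4)^{3/8} + o(1)\bigr)^n,
\]
and~$(3/4)^{3/8} < 0.9$. The statement on the ratio follows from Theorem~\ref{thm:dual}(i).
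\end{proof}

\section{Discussion and future directions}

Continuity of the primal variable looks like a technical choice in the definition of the block moment hierarchy, but Theorems~\ref{thm:dual} and~\ref{thm:gap} show that it interacts strongly with the edge constraints. With exact edge constraints it makes the four-point bound exponentially small. With any positive tolerance on them, the bound is at least of order~$n^{-5/2}$. An implementation that aims for the primal value should therefore include the vanishing of derivatives among its constraints. We have not optimized the constant~$0.9$.

Our lower bounds do not apply once Boolean quadratic inequalities on larger point sets are added, and they do not apply to the full moment hierarchy. Two quantitative questions remain. The first is whether the factor~$n^{o(1)}$ in Theorem~\ref{thm:dual}(iii) can be removed. The second is whether levels of order~$n$ and~$n/\log n$, which we have shown to be necessary, also suffice to certify exponential decay.

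\begin{thebibliography}{99}

\bibitem{BNOV} C.~Bachoc, G.~Nebe, F.M.~de Oliveira Filho, and F.~Vallentin, \textit{Lower bounds for measurable chromatic numbers}, Geom. Funct. Anal. \textbf{19} (2009), 645--661.

\bibitem{Bekker} A.J.F.~Bekker, \textit{Optimization hierarchies for extremal geometry through complete positivity}, PhD thesis, Delft University of Technology, 2026. arXiv:2609.34845.

\bibitem{BKOV} B.~Bekker, O.~Kuryatnikova, F.M.~de Oliveira Filho, and J.C.~Vera, \textit{Optimization hierarchies for distance-avoiding sets in compact spaces}, Trans. Amer. Math. Soc. \textbf{379} (2026), 33--70. Numbering as in arXiv:2304.05429.

\bibitem{DOV} E.~DeCorte, F.M.~de Oliveira Filho, and F.~Vallentin, \textit{Complete positivity and distance-avoiding sets}, Math. Program. \textbf{191} (2022), 487--558.

\bibitem{FK} U.~Feige and R.~Krauthgamer, \textit{The probable value of the Lov\'asz--Schrijver relaxations for maximum independent set}, SIAM J. Comput. \textbf{32} (2003), 345--370.

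\bibitem{FW} P.~Frankl and R.M.~Wilson, \textit{Intersection theorems with geometric consequences}, Combinatorica \textbf{1} (1981), 357--368.

\bibitem{GLV} N.~Gvozdenovi\'c, M.~Laurent, and F.~Vallentin, \textit{Block-diagonal semidefinite programming hierarchies for 0/1 programming}, Oper. Res. Lett. \textbf{37} (2009), 27--31.

\bibitem{Ibiapina} A.~Ibiapina, C.~Gomes, A.~Pio, S.~Belo, and E.~Ferreira, \textit{An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture}, preprint (2026). arXiv:2610.27523.

\bibitem{Janson} S.~Janson, \textit{Gaussian Hilbert spaces}, Cambridge University Press, 1997.

\bibitem{Kalai} G.~Kalai, \textit{Some old and new problems in combinatorial geometry I: around Borsuk's problem}, Surveys in Combinatorics 2015, Cambridge University Press, 2015, 147--174.

\bibitem{KP} E.~de Klerk and D.V.~Pasechnik, \textit{A note on the stability number of an orthogonality graph}, European J. Combin. \textbf{28} (2007), 1971--1979.

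\bibitem{KLS} T.~Kuna, J.L.~Lebowitz, and E.R.~Speer, \textit{Realizability of point processes}, J. Stat. Phys. \textbf{129} (2007), 417--439.

\bibitem{LMOV} D.~de Laat, F.C.~Machado, F.M.~de Oliveira Filho, and F.~Vallentin, \textit{$k$-point semidefinite programming bounds for equiangular lines}, Math. Program. \textbf{194} (2022), 533--567.

\bibitem{LV} D.~de Laat and F.~Vallentin, \textit{A semidefinite programming hierarchy for packing problems in discrete geometry}, Math. Program. \textbf{151} (2015), 529--553.

\bibitem{PVZ} J.~Pe\~na, J.~Vera, and L.F.~Zuluaga, \textit{Computing the stability number of a graph via linear and semidefinite programming}, SIAM J. Optim. \textbf{18} (2007), 87--105.

\bibitem{Schoenberg} I.J.~Schoenberg, \textit{Positive definite functions on spheres}, Duke Math. J. \textbf{9} (1942), 96--108.

\bibitem{Szego} G.~Szeg\H{o}, \textit{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.

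\bibitem{Witsenhausen} H.S.~Witsenhausen, \textit{Spherical sets without orthogonal point pairs}, Amer. Math. Monthly \textbf{81} (1974), 1101--1102.

\bibitem{Ziegel} J.~Ziegel, \textit{Convolution roots and differentiability of isotropic positive definite functions on spheres}, Proc. Amer. Math. Soc. \textbf{142} (2014), 2063--2077.

\end{thebibliography}

\end{document}
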